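# Sharp Length Bounds for Symmetric Aggregation of Conformity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

When several models are trained for one task, conformal prediction can merge their nonconformity scores into a single prediction set. Symmetric Aggregated Conformal Prediction (SACP), due to Alami, Zakharia and Ben Taieb, does this without splitting the calibration data. Its known length bound is the disagreement between the $K$ predictions plus the longest individual interval at level $\alpha/K$. We prove a finite-sample bound that is never larger. For every aggregating function, we also find the exact worst-case length over ensembles of arbitrary size built from given score profiles. For power aggregators with exponent $p>-1$, including the default sum, both the disagreement and the number of models disappear from the bound, and the optimal constant is explicit. For $p\le-1$ a dependence on $K$ is unavoidable, and we determine its order. Finally, we characterize the aggregating functions whose sets are controlled by the individual intervals at one level independent of $K$.

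## 1 Introduction

A prediction set is useful only if it is both reliable and small. Conformal prediction (CP) provides reliability: under exchangeability, its sets contain the true label with probability at least $1-\alpha$ (Vovk, Gammerman, and Shafer 2005). Their size depends on the model and the score, and needs a separate analysis.

This analysis is harder for an ensemble. The errors of the models can depend on each other in any way, and their predictions at a new input can be far apart. SACP (Alami, Zakharia, and Ben Taieb 2025) converts each model's scores to e-values, applies a monotone function $\phi$, and adds the results. Its main efficiency theorem bounds the length by the range of the $K$ predictions plus the longest individual interval at level $\alpha/K$. One stray prediction or one poor model makes this bound large, and it does not apply when $K>\alpha(n+1)$, where $n$ is the calibration size. Two questions follow. *How long can the aggregated set actually be? And which aggregators protect it from disagreement and from the number of models?*

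Our contributions are as follows:

- We prove a **sharp worst-case bound** for every $\phi$, every $K$ and every $\alpha\ge1/(n+1)$. It implies the earlier bound (Theorem 3.4).
- For power aggregators we obtain **optimal constants**, with a transition at $p=-1$. Averaged over levels up to $\alpha$, default SACP is no longer than a weighted mean of its base intervals, up to a correction of order $1/n$ (Theorem 3.6).
- We give **two-sided bounds for each fixed $K$** (Theorem 3.7).
- We give a **necessary and sufficient condition** on $\phi$ for a bound of the earlier form to hold with neither the disagreement nor $K$ (Theorem 3.8).

## 2 Background

We have $K$ trained predictors $\hat\mu^{(1)},\dots,\hat\mu^{(K)}$, calibration pairs $(X_i,Y_i)_{i\le n}$ with real labels, and a test input $X_{\rm test}$. The nonconformity scores are $s_i^k=|Y_i-\hat\mu^{(k)}(X_i)|$. As in the construction of SACP, they are assumed positive. Put
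$$\mu_k=\hat\mu^{(k)}(X_{\rm test}),\qquad d_k(y)=|y-\mu_k|,\qquad \Delta=\max_k\mu_k-\min_k\mu_k .$$
We fix $\alpha\in[\frac1{n+1},1)$ and write $m=\lfloor\alpha(n+1)\rfloor$. The length $|A|$ of a set $A\subset\mathbb R$ is its Lebesgue measure.

**Conformal prediction.** The *profile* of predictor $k$ is its list of sorted scores $r_1^k\ge\dots\ge r_n^k$. Its CP set $\mathcal C^k_\beta$ is the closed interval with center $\mu_k$ and radius $r^k_{\lfloor\beta(n+1)\rfloor}$. A profile thus records the lengths of one model's intervals at all levels. Let $B_\beta=\max_k|\mathcal C_\beta^k|$.

**Symmetric aggregation.** Let $\phi$ be continuous and strictly increasing on $(0,\infty)$, with $\phi(0)=\lim_{x\downarrow0}\phi(x)\in[-\infty,\infty)$. A strictly decreasing function is handled by changing its sign. The aggregator is $\Phi(\mathbf x)=\sum_k\phi(x_k)$. SACP applies it to scores normalized as in Balinsky and Balinsky (2024). With $S_k=\sum_i s_i^k$, define
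$$\psi_k(s,d)=\phi\Big(\frac{(n+1)s}{S_k+d}\Big),$$
$$F_i(y)=\sum_k\psi_k(s_i^k,d_k(y)),\qquad F_{\rm test}(y)=\sum_k\psi_k(d_k(y),d_k(y)).$$
The SACP set is
$$\mathcal C^\Phi_\alpha=\{y: F_i(y)\ge F_{\rm test}(y)\text{ for at least } m\text{ indices } i\}.\tag{1}$$
Alami et al. show that it has coverage at least $1-\alpha$. Their worst-case theorem states that, for $m\ge K>1$,
$$|\mathcal C_\alpha^\Phi|\le\Delta+B_{\alpha/K}.\tag{2}$$
We do not modify the method, so its coverage guarantee is unchanged.

**Setup justification.** Like (2), our main bounds are deterministic. An *instance* is a positive matrix $(s_i^k)$ together with a vector $(\mu_k)$. Every instance is realized by taking $n+1$ distinct inputs, labels equal to zero, and suitable predictors. It then has positive probability under i.i.d. uniform sampling from these points.

## 3 Our Worst-Case Bounds

We first replace the calibration matrix by one increasing function per predictor. We then ask how long a set these functions can accept. The proofs are in Appendix A.

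### 3.1 Theoretical analysis

**Quantile aggregation.** An accepted label is dominated by $m$ calibration points, and so by the average of any subset of them. We may therefore discard a few extreme scores before averaging.

**Definition 3.1.** A *trimming* is a vector $b$ of $K$ nonnegative integers with $\ell=m-\sum_kb_k\ge1$. Its *kernels* are
$$g_k^b(d)=\psi_k(d,d)-\frac1\ell\sum_{j=b_k+1}^{b_k+\ell}\psi_k(r_j^k,d),\qquad d\ge0 .$$
We write $G^b=\sum_kg_k^b$. The choice $b=0$ means no trimming.

Each kernel is strictly increasing, finite on $(0,\infty)$, and continuous as a map into $[-\infty,\infty)$. It satisfies $g_k^b(0)<0\le g^b_k(r^k_{b_k+1})$.

**Proposition 3.2.** For every trimming $b$ and every $y\in\mathcal C_\alpha^\Phi$,
$$\sum_kg_k^b(d_k(y))\le0 .$$
Moreover, $\mathcal C^\Phi_\alpha$ is a compact subset of $\bigcup_k[\mu_k-r^k_{b_k+1},\,\mu_k+r^k_{b_k+1}]$.

**The position of the predictions.** Next we allow each prediction to be a probability measure. The condition in Proposition 3.2 then becomes linear.

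**Definition 3.3.** Let $D\in[0,\infty]$. A length $L\ge0$ is *$(b,D)$-feasible* if there are a closed interval $J\subset[0,L]$ with $|J|\le D$ and probability measures $\lambda_1,\dots,\lambda_K$ on $J$ such that
$$U(u):=\sum_k\int g_k^b(|u-t|)\,\lambda_k(dt)\le0\qquad\text{for all }u\in[0,L].\tag{3}$$
Let $\Lambda_b(D)$ be the supremum of the feasible lengths.

The number $\Lambda_b(D)$ depends on the data only through the profiles. A *replication* of these profiles is any instance in which each of them is used by $N$ predictors, for some $N\ge1$. Each predictor's scores may be assigned to the calibration points in any order, and the test predictions are arbitrary. Finally, let $R$ be the $m$-th largest of all $nK$ scores.

**Theorem 3.4 (Sharp worst-case bound).** The following hold for every $\phi$, every $K\ge1$ and every $\alpha\in[\frac1{n+1},1)$.

(a) Every instance satisfies
$$|\mathcal C_\alpha^\Phi|\le\min_b\Lambda_b(\Delta)\le\min\{\Delta+2R,\ \Lambda_0(\infty)\}.$$

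(b) If $m\ge K$, then $2R\le B_{\alpha/K}$. The inequality is strict if $K>1$ and all scores are distinct.

(c) For every $D\in[0,\infty]$, the supremum of $|\mathcal C_\alpha^\Phi|$ over all replications with disagreement at most $D$ equals $\Lambda_0(D)$.

(d) $\Lambda_0(\infty)$ is finite if and only if $\int_0^1|\phi|<\infty$. In that case
$$\tau\le\Lambda_0(\infty)\le2\tau,$$
where $\tau$ is the unique positive solution of $\int_0^\tau G^0=0$.

Parts (a) and (b) imply (2). By (c), no valid bound that depends only on the disagreement and on the proportions of the profiles can be smaller than $\Lambda_0$. Part (d) says exactly when such a bound can also omit the disagreement.

**Remark 1 (Classification).** The inequality in Proposition 3.2 holds, with the same proof, for arbitrary nonnegative test scores $d_k(y)$. For finitely many labels, sort them as $\sigma^k_1\le\sigma^k_2\le\cdots$. Summing the inequality over the accepted labels shows that their number is at most the largest $v$ with $\sum_k\sum_{j\le v}g_k^0(\sigma_j^k)\le0$.

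On average, $\Delta$ can be removed from (2) for all aggregators at once.

**Proposition 3.5.** Suppose the calibration and test pairs are exchangeable and $m\ge K$. There is a nonnegative integer random variable $Z$ with $\mathbb EZ\le\alpha$ such that, simultaneously for all $\phi$,
$$|\mathcal C_\alpha^\Phi|\le(2+Z)B_{\alpha/K}.$$
Hence $\mathbb E\big[|\mathcal C_\alpha^\Phi|/B_{\alpha/K}\big]\le2+\alpha$. For each $K\ge3$, no smaller constant works for all $\phi$, all $n$ and all i.i.d. data.

### 3.2 Power aggregators

Let $\phi_p(x)=x^p/p$ for $p\ne0$, and $\phi_0=\log$. Default SACP uses $p=1$, and its variant SACP++ selects $p$ from the data. Define weights $w_k$ and a *tail mean length* $\mathcal L_p$ by
$$w_k=\frac{S_k^{-p}}{\sum_lS_l^{-p}},\qquad \phi_p(\mathcal L_p)=\sum_kw_k\,\frac1m\sum_{j=1}^m\phi_p\big(|\mathcal C^k_{j/(n+1)}|\big).$$
Thus $\mathcal L_p$ is a power mean of the individual lengths, over models and over levels up to $\alpha$. For $p>0$ the weights favor accurate models.

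The test score also appears in the denominator of the e-values. To account for this, put
$$S_*=\min_kS_k,\qquad \langle L\rangle=\frac{L}{1+L/S_*}.$$
A bound $\langle L\rangle\le x<S_*$ means $L\le x/(1-x/S_*)$. For fixed predictors and i.i.d. data, $S_*$ grows at least linearly in $n$, so the correction is $O(1/n)$.

Finally, define
$$\kappa_p=\begin{cases}1,&p\ge1,\\[4pt] \left(\dfrac{\sqrt\pi}{\Gamma(\frac{1+p}2)\,\Gamma(1-\frac p2)}\right)^{1/p},&0<|p|<1,\\[8pt] 2,&p=0.\end{cases}$$

**Theorem 3.6 (Optimal constants).** Let $\phi=\phi_p$.

(a) If $p>-1$, every instance satisfies
$$\big\langle|\mathcal C_\alpha^\Phi|\big\rangle\le\kappa_p\min\{\mathcal L_p,\,2R\}.$$
Moreover, the power mean of order $p$ of the numbers $\langle|\mathcal C^\Phi_{j/(n+1)}|\rangle$, $1\le j\le m$, is at most $\kappa_p\mathcal L_p$.

(b) If $p>-1$, the constant is optimal for every family of profiles, in the sense that
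$$\Big|\frac1{\Lambda_0(\infty)}-\frac1{\kappa_p\mathcal L_p}\Big|\le\frac1{S_*}.$$

(c) If $p\le-1$, part (a) holds with $\kappa_p$ replaced by
$$\kappa_{p,K}=2K^{1+1/p}\Big(\sum_{j=1}^Kj^p\Big)^{-1/p}.$$
For each $K$, it fails with any constant below $\kappa_{p,K}/4$. The optimal constant therefore has order $\log K$ at $p=-1$, and order $K^{1-1/|p|}$ for $p<-1$.

**Remark 2.** For $p\ge1$, the term $\Delta$ can be deleted from (2), up to the correction $\langle\cdot\rangle$. For the default sum we also get a comparison with the base models at the *same* levels:
$$\sum_{j=1}^m\big\langle|\mathcal C^\Phi_{j/(n+1)}|\big\rangle\le\sum_kw_k\sum_{j=1}^m|\mathcal C^k_{j/(n+1)}|.\tag{4}$$
Since the bounds are deterministic, they apply to an exponent chosen from the data. They make no claim about coverage after such a choice.

### 3.3 A fixed number of predictors

Theorem 3.4(c) lets the ensemble grow. We now keep $K$ fixed and work in the range where (2) applies. Write $\bar s_k=S_k/(n+1)$.

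**Theorem 3.7.** (a) Suppose $h=\lfloor m/(2K)\rfloor\ge1$. Let $\omega>0$ be the unique solution of
$$\sum_{k=1}^K\sum_{j=1}^K\phi\Big(\frac{j\omega}{K\bar s_k}\Big)=\sum_{k=1}^K\sum_{j=1}^K\phi\Big(\frac{r^k_{jh}}{\bar s_k}\Big).$$
Then $\langle|\mathcal C^\Phi_\alpha|\rangle\le4\omega$.

(b) Let $Q:(0,1)\to(0,\infty)$ be continuous and nonincreasing, with integral one. Let $W_{n,K}$ be the supremum of $|\mathcal C_\alpha^\Phi|$ over instances whose $K$ profiles all equal $(Q(j/(n+1)))_{j\le n}$. Define $\omega_Q(\beta)$ by
$$\sum_{j=1}^K\phi\big(j\,\omega_Q(\beta)/K\big)=\sum_{j=1}^K\phi\big(Q(j\beta/K)\big).$$
Then
$$\omega_Q(\alpha)\le\liminf_nW_{n,K}\le\limsup_nW_{n,K}\le4\,\omega_Q(\alpha/2).$$

(c) If $\phi=\phi_p$ with $p>-1$, both limits in (b) tend to $2\kappa_pr_\infty$ as $K\to\infty$. Here $r_\infty\in(0,\infty]$ is defined by $\phi_p(r_\infty)=\frac1\alpha\int_0^\alpha\phi_p(Q(u))\,du$.

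For a common profile and large $n$, part (b) locates the worst case for every $\phi$ and $K$, up to a factor four in length and a factor two in level. Part (c) shows that $\kappa_p$ remains optimal when $n$ is much larger than $K$.

### 3.4 An efficiency-oriented choice of aggregator

The bound (2) uses only one level of each base model. We determine when such a bound can hold with neither $\Delta$ nor $K$. Let $\bar\phi(x)=\frac1x\int_0^x\phi\in[-\infty,\infty)$.

**Theorem 3.8 (Single-level bounds).** Fix $\alpha\in(0,1)$ and $\phi$. The following are equivalent.

(A) There are $c_0\ge1$, $\theta\in(0,1)$ and $n_0$ such that every instance with $n\ge n_0$, and any number of predictors, satisfies
$$|\mathcal C_\alpha^\Phi|\le c_0\,B_{\theta\alpha}.$$

(B) We have $\phi(0)=-\infty$ and $\limsup_{x\to\infty}\phi(x)/x<\infty$, and for some $c>1$,
$$\limsup_{q\downarrow0}\frac{\bar\phi(cq)}{\phi(q)}<1 .$$

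For $\phi_p$ with $-1<p\le0$, the last ratio tends to $c^p/(1+p)$. It is infinite for $p\le-1$, and $\phi_p(0)$ is finite for $p>0$. Hence a power aggregator satisfies (A) **if and only if $-1<p<0$**.

## 4 Related Work

The closest result is the bound (2) of Alami et al. For aggregation of sets rather than scores, Gasparin and Ramdas (2024, Theorem 2.8) bound the majority vote set by twice the mean size, and for intervals by the largest length. Their bounds are free of the disagreement, and our integration over labels follows the same principle. Other work selects models or learns how to combine them (Yang and Kuchibhotla 2024; Luo and Zhou 2025; Ochoa Rivera, Patel, and Tewari 2025; Xu et al. 2025), which produces sets different from (1). Bousias, Lindemann, and Pappas (2026) use convex order to compare level-averaged volumes for group-averaged predictors. Inequality (4) is a comparison of that type.

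The calibration part of our argument comes from risk aggregation. Proposition 3.2 is an empirical form of the inequality of Embrechts, Liu, and Wang (2018); see also Blanchet et al. (2024). Tail means are known to give the worst quantile of an average of many dependent variables (Wang and Wang 2015; Louart and Tan 2026), and cyclic couplings are a standard device in that area. Vovk and Wang (2020) find a related transition at exponent $-1$ for averages of p-values.

The geometric part comes from potential theory. Closing the gaps in a sublevel set is the idea behind Pólya's (1928) length bound for polynomials, which corresponds to $p=0$. The equilibrium measures behind $\kappa_p$ are classical (Pólya and Szegő 1931). Ohtsuka (1967) related discrete and continuous Chebyshev constants, and Erdélyi and Saff (2013) established their growth orders for nonintegrable Riesz kernels.

We claim none of these tools as new. Our contribution is the resulting description of the worst-case length of SACP, with its label-dependent normalization, together with the matching constructions and Theorem 3.8. The appendix proves the versions of the tools that we use.

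## 5 Examples and Discussion

The following values are large-$n$ limits of the bounds for default SACP.

**Gaussian residuals.** Let $K=7$ and $\alpha=0.05$. Suppose the residual of model $k$ is centered Gaussian with standard deviation $\sigma_k$, with arbitrary dependence between models. The bound (2) is about $\Delta+5.38\max_k\sigma_k$. Theorem 3.6 gives about $4.68$ times the *harmonic mean* of the $\sigma_k$.

| Standard deviations | Best single interval | Bound (2) | Theorem 3.6 |
|---|---|---|---|
| All equal to 1 | 3.92 | $\Delta+5.38$ | 4.68 |
| Six equal to 1, one equal to 10 | 3.92 | $\Delta+53.8$ | 5.37 |

**Heavy tails.** Suppose each score satisfies $\mathbb P(s>t)=t^{-2}$ for $t\ge1$. Then (2) is $\Delta$ plus $\sqrt K$ times the individual length at level $\alpha$. Theorem 3.6 gives at most twice the individual length, for every $K$.

## 6 Conclusion

We determined the worst-case length of SACP over ensembles with given score profiles, for every aggregating function. Integrability of $\phi$ at zero decides whether a large, disagreeing ensemble can produce an arbitrarily long set. For power aggregators the threshold is $p=-1$, and above it the optimal constant is explicit. For a fixed number of predictors and a general $\phi$, our bounds match only up to constants and for a common profile. The exact value in that setting remains open.

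## Appendix A. Proofs of results

**Notation.** We write $\mathcal C=\mathcal C^\Phi_\alpha$ and $c_L=1+L/S_*$, so that $\langle L\rangle=L/c_L$. Monotonicity of $\phi$ gives
$$\phi\Big(\frac{s}{c_L\bar s_k}\Big)\le\psi_k(s,d)\le\phi\Big(\frac s{\bar s_k}\Big).\tag{5}$$
The left inequality holds for $0\le d\le L$, and the right one for all $d\ge0$. Our upper bounds are trivial for sets of length zero, so we leave that case aside.

### Proof of Proposition 3.2

For each $k$, order the calibration points by decreasing $s_i^k$, breaking ties arbitrarily, and delete the first $b_k$. Let $y\in\mathcal C$. Among the indices with $F_i(y)\ge F_{\rm test}(y)$, at least $\ell$ survive all the deletions. Averaging over a set $I$ of $\ell$ such indices gives
$$F_{\rm test}(y)\le\sum_k\frac1\ell\sum_{i\in I}\psi_k(s_i^k,d_k(y))\le\sum_k\frac1\ell\sum_{j=b_k+1}^{b_k+\ell}\psi_k(r_j^k,d_k(y)).$$
This is the stated inequality. Outside the stated union, every $g_k^b(d_k(y))$ is positive, which gives the inclusion. Each set $\{F_i\ge F_{\rm test}\}$ is closed, so $\mathcal C$ is closed by (1), and hence compact. ∎

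### Proof of Theorem 3.4

We need two lemmas. The first turns a prediction set into an interval without increasing any distance. The second turns measures into finite ensembles.

**Lemma A.1 (Closing the gaps).** Let $A\subset\mathbb R$ be compact with $|A|=L>0$. There are $t_1,\dots,t_K\in[0,L]$ with $\max_kt_k-\min_kt_k\le\Delta$ and the following property. For each $u\in[0,L]$, some $y\in A$ satisfies $|u-t_k|\le|y-\mu_k|$ for all $k$.

*Proof.* The map $T(x)=|A\cap(-\infty,x]|$ is nondecreasing and 1-Lipschitz, with values in $[0,L]$. We have $T(\min A)=0$. For $u\in(0,L]$, the smallest $y$ with $T(y)=u$ belongs to $A$, because $T$ is locally constant outside $A$. Thus $T(A)=[0,L]$. Take $t_k=T(\mu_k)$. ∎

**Lemma A.2 (Discretization).** Let $\gamma_1,\dots,\gamma_K:[0,\infty)\to[-\infty,\infty)$ be continuous, and let $\lambda_1,\dots,\lambda_K$ be probability measures on a compact interval $J$. Suppose that
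$$\sum_k\int\gamma_k(|u-t|)\,\lambda_k(dt)<0\qquad\text{for all }u\in[0,L].$$
Then for all large $N$ there are points $t_{k,a}\in J$ with $\sum_k\sum_{a=1}^N\gamma_k(|u-t_{k,a}|)<0$ on $[0,L]$.

*Proof.* Let $U_H(u)$ be the displayed sum with $\gamma_k$ replaced by $\max\{\gamma_k,-H\}$. It is continuous in $u$. By monotone convergence it decreases to the original sum as $H\to\infty$. The open sets $\{U_H<0\}$ increase and cover $[0,L]$. By compactness, $\max_{[0,L]}U_H<0$ for some $H$.

Let $t_{k,a}$ be the $a/(N+1)$-quantile of $\lambda_k$. The empirical measures of these points converge weakly to $\lambda_k$. The truncated integrands are uniformly continuous on $[0,L]\times J$, so their integrals converge uniformly in $u$. The truncated sums are therefore negative for large $N$, and removing the truncation can only lower them. ∎

**Part (a).** Apply Lemma A.1 to $\mathcal C$. By Proposition 3.2 and monotonicity of the kernels,
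$$\sum_kg_k^b(|u-t_k|)\le0\qquad\text{for all }u\in[0,|\mathcal C|].\tag{6}$$
So $|\mathcal C|$ is $(b,\Delta)$-feasible, with $\lambda_k=\delta_{t_k}$. This proves the first inequality. Clearly $\Lambda_0(\Delta)\le\Lambda_0(\infty)$.

Now take $b_k=\#\{j:r_j^k>R\}$. Then $\sum_kb_k\le m-1$ and $r^k_{b_k+1}\le R$, so $G^b>0$ on $(R,\infty)$. Let $L$ be $(b,\Delta)$-feasible with $J=[x,x']$. Evaluating (3) at $u=0$ and $u=L$ gives $G^b(x)\le0$ and $G^b(L-x')\le0$. Therefore
$$L=x+(x'-x)+(L-x')\le\Delta+2R.$$

**Part (b).** Let $h=\lfloor m/K\rfloor=\lfloor\alpha(n+1)/K\rfloor$ and $z=\max_kr_h^k=B_{\alpha/K}/2$. At most $K(h-1)<m$ scores exceed $z$, so $R\le z$. If the scores are distinct and $K>1$, at most $K(h-1)+1<m$ of them are at least $z$. Then $R<z$.

**Part (c).** The kernel $g^0_k$ depends only on the $k$-th profile. Given a replication with disagreement at most $D$, apply (6) to it with $b=0$. Let $\lambda_k$ be the empirical measure of the $N$ points $t$ that belong to the copies of profile $k$. Dividing by $N$ shows that the length is $(0,D)$-feasible.

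Conversely, let $L>0$ be $(0,D)$-feasible, and let $0<\eta<1$. For $u\in[0,L]$,
$$\sum_k\int g_k^0(\eta|u-t|)\,\lambda_k(dt)\le U(u)\le0 .$$
If the left side were zero, strict monotonicity would force $\lambda_k=\delta_u$ for all $k$. The left side would then be $G^0(0)<0$, a contradiction. So it is negative for every $u$. Lemma A.2, applied to the rescaled measures, gives points $t_{k,a}\in\eta J$ with
$$\sum_{k}\sum_{a=1}^Ng_k^0(|y-t_{k,a}|)<0\qquad\text{for all }y\in[0,\eta L].$$

Create one predictor for each triple $(k,a,l)$ with $0\le l<m$. It predicts $t_{k,a}$ at the test input. Its score at calibration point $i$ is $r^k_{1+((i+l)\bmod m)}$ if $i\le m$, and $r^k_i$ otherwise. This is a replication with disagreement at most $D$.

Fix $i\le m$. As $l$ varies, the score at point $i$ runs through $r_1^k,\dots,r_m^k$. Consequently, for $y\in[0,\eta L]$,
$$F_{\rm test}(y)-F_i(y)=m\sum_{k,a}g_k^0(|y-t_{k,a}|)<0 .$$
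By (1), the SACP set contains $[0,\eta L]$. Let $\eta\uparrow1$ and take the supremum over $L$.

**Part (d).** Near zero, $g_k^0(d)$ differs by a bounded term from $\phi((n+1)d/(S_k+d))$. So it is integrable at zero exactly when $\phi$ is. If $\phi$ is not integrable there, uniform measures on $[0,L]$ give $U\equiv-\infty$. Every $L$ is then feasible.

Otherwise, let $P_k(x)=\int_0^xg_k^0$ and $P=\sum_kP_k$. These functions are strictly convex and vanish at zero. Since $G^0$ is negative near zero and eventually positive, $P$ has a unique positive zero $\tau$. It is negative on $(0,\tau)$ and positive beyond $\tau$. For $t\in[0,L]$, convexity gives
$$2P_k(L/2)\le P_k(t)+P_k(L-t)=\int_0^Lg_k^0(|u-t|)\,du\le P_k(L).$$
If $L$ is feasible, integrating (3) over $u$ and using the left inequality gives $P(L/2)\le0$. Hence $L\le2\tau$. For $L=\tau$ and uniform $\lambda_k$, the right inequality gives $U\le P(\tau)/\tau=0$. Hence $\tau$ is feasible. ∎

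### Proof of Proposition 3.5

Proposition 3.2 with $b_k=\lfloor m/K\rfloor-1$ gives $\mathcal C\subset\bigcup_k\mathcal C^k_{\alpha/K}$. Let $Z$ count the intervals in this union that miss $Y_{\rm test}$. Their coverage guarantees give $\mathbb EZ\le\alpha$. The remaining intervals lie within distance $B_{\alpha/K}$ of $Y_{\rm test}$. This proves the bound.

For optimality, fix $0<\beta<\alpha$ and $p<0$, and take $\phi=\phi_p$. Let $Y=0$. Let $X=k$ with probability $\beta/K$ for each $k=1,\dots,K$, and $X=0$ otherwise. Predictor $k$ predicts $4$ at input $k$. All other predictions are $\pm1$, with both signs present at each input. This is possible because $K\ge3$.

Almost surely, $B_{\alpha/K}=2$ for large $n$, and every $\bar s_k$ tends to $\sigma=1+3\beta/K$. All scores are at least one, and $\phi_p$ is negative. So for each $y$,
$$\liminf_n\min_iF_i(y)\ge K\phi_p(1/\sigma)=\phi_p(K^{1/p}/\sigma),$$
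$$\limsup_nF_{\rm test}(y)\le\phi_p\big(\min_kd_k(y)/\sigma\big).$$
Every label at distance less than $K^{1/p}$ from a prediction is therefore eventually accepted. These labels form two disjoint intervals if $X_{\rm test}=0$, and three otherwise. Fatou's lemma gives
$$\liminf_n\mathbb E\big[|\mathcal C|/B_{\alpha/K}\big]\ge(2+\beta)K^{1/p}.$$
Let $\beta\uparrow\alpha$ and $p\to-\infty$. ∎

### Proof of Theorem 3.6

The next lemma supplies the constant for $p>-1$. The one after it handles singular aggregators.

**Lemma A.3 (Extremal measures).** For $p>-1$ and $L>0$, there are probability measures $\lambda,\nu$ on $[0,L]$ such that, for all $u\in[0,L]$,
$$\int\phi_p(|u-t|)\,\lambda(dt)\le\phi_p\Big(\frac L{2\kappa_p}\Big)\le\int\phi_p(|u-t|)\,\nu(dt).$$

*Proof.* By translation and scaling we may work on $[-1,1]$. For $p\ge1$, take $\lambda=\delta_0$ and $\nu=(\delta_{-1}+\delta_1)/2$, and use convexity.

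For $p=0$, let $\lambda=\nu$ be the law of $\cos\Theta$, with $\Theta$ uniform on $[0,2\pi]$. We have
$$|\cos\Theta-\cos x|=2\,\big|\sin\tfrac{\Theta+x}2\big|\,\big|\sin\tfrac{\Theta-x}2\big|.$$
The mean of $\log|\sin|$ over a period is $-\log2$. So both integrals equal $-\log2=\phi_0(1/\kappa_0)$.

For $0<|p|<1$, put $a=(1+p)/2\in(0,1)$ and
$$I(u)=\int_{-1}^1|t-u|^p(1-t^2)^{-a}\,dt .$$
Let $|u|<1$. Substitute $t=(z+u)/(1+uz)$. Then combine $z$ with $-z$ and set $v=z^2$. This gives
$$I(u)=(1-u^2)^a\int_{-1}^1\frac{|z|^p(1-z^2)^{-a}}{1+uz}\,dz=(1-u^2)^a\int_0^1\frac{v^{a-1}(1-v)^{-a}}{1-u^2v}\,dv .$$
The substitution $\xi=(1-u^2)v/(1-v)$ yields
$$I(u)=\int_0^\infty\frac{\xi^{a-1}}{1+\xi}\,d\xi=\Gamma(a)\Gamma(1-a).$$
At $u=\pm1$, $I(u)$ is a beta integral with the same value. The weight $(1-t^2)^{-a}$ has total mass $\sqrt\pi\,\Gamma(1-a)/\Gamma(1-p/2)$. Let $\lambda=\nu$ be its normalization. Then $\int|u-t|^p\,\nu(dt)=\kappa_p^{-p}$ for all $u\in[-1,1]$, as required. ∎

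**Lemma A.4 (Spacing).** Let $\gamma_1,\dots,\gamma_K$ be nondecreasing on $[0,\infty)$ and finite on $(0,\infty)$. If $L>0$ and $\sum_k\gamma_k(|u-t_k|)\le0$ for all $u\in[0,L]$, then
$$\sum_{k=1}^K\sum_{j=1}^K\gamma_k\Big(\frac{jL}{4K}\Big)\le0 .$$

*Proof.* Let $\rho=L/(4K)$. The points of $[0,L]$ at distance at least $\rho$ from every $t_k$ have measure at least $L-2K\rho=2K\rho$. Choose a set $A$ of such points with measure exactly $2K\rho$.

Among sets of this measure that avoid $(t_k-\rho,t_k+\rho)$, the integral of $\gamma_k(|u-t_k|)$ is smallest on $\{\rho\le|u-t_k|\le(K+1)\rho\}$. Hence
$$0\ge\sum_k\int_A\gamma_k(|u-t_k|)\,du\ge2\sum_k\int_\rho^{(K+1)\rho}\gamma_k\ge2\rho\sum_k\sum_{j=1}^K\gamma_k(j\rho).\qquad∎$$

Define the weighted power mean $M$ by $\phi_p(M(\mathbf x))=\sum_kw_k\phi_p(x_k)$. It is homogeneous of degree one. By the choice of the weights,
$$\sum_k\phi_p(x_k/\bar s_k)=a_1\sum_kw_k\phi_p(x_k)+a_2,\tag{7}$$
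where $a_1=\sum_k\bar s_k^{\,-p}>0$ and $a_2$ does not depend on $\mathbf x$. Let $V_1\ge\dots\ge V_n$ be the sorted values of $M(s_i^1,\dots,s_i^K)$.

**Part (a).** Fix $j\le m$. Apply Lemma A.1 to $\mathcal C^\Phi_{j/(n+1)}$, and let $L$ be its length. Take $u\in[0,L]$ and the accepted label $y$ that the lemma provides.

The map $d\mapsto\psi_k(d,d)$ is increasing, and $|u-t_k|\le\min\{L,d_k(y)\}$. So (5) gives
$$F_{\rm test}(y)\ge\sum_k\phi_p\Big(\frac{|u-t_k|}{c_L\bar s_k}\Big),\qquad F_i(y)\le\sum_k\phi_p\Big(\frac{s_i^k}{\bar s_k}\Big).$$
At least $j$ indices satisfy $F_i(y)\ge F_{\rm test}(y)$. By (7) and homogeneity of $M$,
$$\sum_kw_k\phi_p(|u-t_k|)\le\phi_p(c_LV_j)\qquad\text{for all }u\in[0,L].\tag{8}$$
Integrate over $u$ against the measure $\nu$ of Lemma A.3. This gives $L/(2\kappa_p)\le c_LV_j$, that is,
$$\big\langle|\mathcal C^\Phi_{j/(n+1)}|\big\rangle\le2\kappa_pV_j.\tag{9}$$

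For each $k$, the sum of $\phi_p(2s_i^k)$ over any $m$ indices is at most $\sum_{j\le m}\phi_p(2r_j^k)$. Therefore
$$\frac1m\sum_{j\le m}\phi_p(2V_j)\le\phi_p(\mathcal L_p).$$
With (9), this proves the claim about the power mean. It also gives $2V_m\le\mathcal L_p$. Finally, at least $m$ calibration points have weighted mean at least $V_m$, and each has a score at least $V_m$. Hence $V_m\le R$, and (9) with $j=m$ completes the proof.

**Part (b).** Replication changes neither $\mathcal L_p$ nor $S_*$. Part (a) and Theorem 3.4(c, d) thus give $\langle\Lambda_0(\infty)\rangle\le\kappa_p\mathcal L_p$.

Conversely, let $L=\langle\kappa_p\mathcal L_p\rangle$. Since $L\le\kappa_p\mathcal L_p$, we have $c_LL\le\kappa_p\mathcal L_p$. Take every $\lambda_k$ equal to the measure $\lambda$ of Lemma A.3. By (5) and (7), for $u\in[0,L]$ and $b=0$,
$$U(u)\le a_1\Big[\phi_p\Big(\frac L{2\kappa_p}\Big)-\phi_p\Big(\frac{\mathcal L_p}{2c_L}\Big)\Big]\le0 .$$
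So $\Lambda_0(\infty)\ge\langle\kappa_p\mathcal L_p\rangle$. Since $1/\langle x\rangle=1/x+1/S_*$, the two inequalities give the claim.

**Part (c).** Inequality (8) holds for every $p$. Apply Lemma A.4 to $\gamma_k=w_k(\phi_p-\phi_p(c_LV_j))$. We obtain
$$\phi_p\Big(\frac L{2\kappa_{p,K}}\Big)=\frac1K\sum_{l=1}^K\phi_p\Big(\frac{lL}{4K}\Big)\le\phi_p(c_LV_j).$$
This is (9) with $\kappa_{p,K}$, and the rest of (a) is unchanged.

For the lower bound we use Theorem 3.7(b), whose proof does not rely on the present theorem. With $Q\equiv1$ we have $\mathcal L_p=2R=2$, $S_*=n$ and $\omega_Q(\alpha)=\kappa_{p,K}/2$. Letting $n\to\infty$ shows that the constant is at least $\kappa_{p,K}/4$. ∎

### Proof of Theorem 3.7

**Part (a).** The left side of the equation is continuous and strictly increasing in $\omega$. It is at most the right side at $\omega=\min_{k,j}r^k_{jh}$, and at least the right side at $\omega=K\max_{k,j}r^k_{jh}$. So there is a unique solution. The same argument applies to $\omega_Q$.

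Let $L=|\mathcal C|$ and $b_k=h-1$, so that $\ell\ge Kh$. The average in $g_k^b$ starts at rank $h$, and it can only increase if we keep just its first $Kh$ terms. Split those terms into $K$ blocks of size $h$. By (5), for $d\le L$,
$$g_k^b(d)\ge\gamma_k(d):=\phi\Big(\frac d{c_L\bar s_k}\Big)-\frac1K\sum_{j=1}^K\phi\Big(\frac{r^k_{jh}}{\bar s_k}\Big).$$
Now (6) and Lemma A.4 give $L/(4c_L)\le\omega$.

**Part (b).** Write $r_j=Q(j/(n+1))$, and let $\bar s$ be the common value of the $\bar s_k$. It is a Riemann sum of the monotone function $Q$, so $\bar s\to1$ and $S_*\to\infty$. Also $jh/(n+1)\to j\alpha/(2K)$. The solution in (a) therefore tends to $\omega_Q(\alpha/2)$, which proves the upper bound.

For the lower bound, we first show that $\liminf_nW_{n,K}\ge L$ whenever some $\mu_1,\dots,\mu_K\in[0,L]$ satisfy
$$\max_{y\in[0,L]}\sum_k\phi(|y-\mu_k|)<\sum_{j=1}^K\phi(Q(j\alpha/K)).\tag{10}$$
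Let $h'=\lceil m/K\rceil$, so that $m\le Kh'\le n$ for large $n$. On the first $Kh'$ calibration points, give predictor $k$ the scores $r_1,\dots,r_{Kh'}$, shifted cyclically by $kh'$ positions. Assign its remaining scores arbitrarily.

Each of these points receives one score from each of the $K$ consecutive blocks of $h'$ ranks. So, for $i\le Kh'$ and $y\in[0,L]$, (5) gives
$$F_i(y)\ge\sum_{j=1}^K\phi\Big(\frac{r_{jh'}}{c_L\bar s}\Big),\qquad F_{\rm test}(y)\le\sum_k\phi\Big(\frac{|y-\mu_k|}{\bar s}\Big).$$
The first bound tends to the right side of (10). By continuity and compactness, the maximum of the second over $[0,L]$ has limit superior at most the left side. Thus $[0,L]\subset\mathcal C$ for large $n$, as claimed.

Now take $0<L<\omega_Q(\alpha)$ and $\mu_k=kL/K$. For $y\in[0,L]$ and $j\le K$, some interval $[x,x+jL/K]\subset[0,L]$ contains $y$. It also contains at least $j$ of the predictions. So the $j$-th smallest distance $|y-\mu_k|$ is at most $jL/K$, and (10) holds.

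**Part (c).** Convergence of monotone Riemann sums gives $\mathcal L_p\to2r_\infty$ as $n\to\infty$. The upper bound follows from Theorem 3.6(a).

For the lower bound, take $0<r<r_\infty$ and $0<L<2\kappa_pr$. Apply Lemma A.2 to the single kernel $\phi_p-\phi_p(r)$ and the measure $\lambda$ of Lemma A.3. For all large $K$, it gives $\mu_1,\dots,\mu_K\in[0,L]$ for which the left side of (10) is less than $K\phi_p(r)$. The right side divided by $K$ tends to $\phi_p(r_\infty)>\phi_p(r)$. Hence (10) holds for all large $K$. Let $L\uparrow2\kappa_pr$ and $r\uparrow r_\infty$. ∎

### Proof of Theorem 3.8

For $\theta\in(0,1)$, put $h=\lfloor\theta\alpha(n+1)\rfloor$, and take $n$ large enough that $h\ge2$. Then $h-1\le\theta(m+1)-1\le\theta m$. So at least $(1-\theta)m$ of the indices $j\le m$ satisfy $j\ge h$.

For a single profile we drop the index $k$ and write $e_j=r_j/\bar s$. We have
$$\sum_je_j=n+1,\qquad S\ge hr_h,\qquad e_h\le\frac{n+1}h\le\frac2{\theta\alpha}.$$

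**(B) implies (A).** The last condition in (B) forces $\phi$ to be integrable at zero, since otherwise the ratio is $+\infty$ for small $q$. Choose $\theta\in(0,1/2)$ such that its limit superior is below $1-2\theta$. Choose $H\ge0$ with $\phi(x)\le H(1+x)$ for all $x$, and put $H'=H(1+2/\alpha)$.

For a profile, let $q=e_h$ and $E=\frac1m\sum_{j\le m}\phi(e_j)$. We claim that some constant $c_1$, independent of $n$ and of the profile, satisfies
$$E<\bar\phi(c_1q).\tag{11}$$
Since $(n+1)/m\le2/\alpha$, the positive terms contribute at most $H'$ to $E$.

*Small $q$.* Choose $q_0>0$ such that, for all $q\le q_0$,
$$H'+\theta\phi(q)<0\qquad\text{and}\qquad\bar\phi(cq)\ge(1-2\theta)\phi(q).$$
For such $q$ we have $\phi(q)<0$, and hence
$$E\le H'+(1-\theta)\phi(q)<(1-2\theta)\phi(q)\le\bar\phi(cq).$$

*Remaining $q$.* There is a constant $E_0<\sup\phi$ with $E\le E_0$ for all profiles. If $\sup\phi=\infty$, take $E_0=H'$. Otherwise take $E_0=\theta\sup\phi+(1-\theta)\phi(2/(\theta\alpha))$. Since $\bar\phi$ increases to $\sup\phi$, some $x_0$ has $\bar\phi(x_0)>E_0$.

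Thus (11) holds with $c_1=\max\{c,\,x_0/q_0\}$.

Now let $n$ be so large that $h\ge2c_1$. Then $x=2c_1r_h$ is at most $S$. So $g^0(d)\ge\phi(d/(2\bar s))-E$ on $[0,x]$, and
$$\frac1x\int_0^xg^0\ge\bar\phi(c_1q)-E>0 .$$
Since $g^0$ is increasing, the integral stays positive when $x$ is increased. Applying this to all $K$ profiles gives $\tau<2c_1\max_kr_h^k$. By Theorem 3.4, $|\mathcal C|\le2\tau\le2c_1B_{\theta\alpha}$.

**(A) implies (B).** Take $n\ge n_0$ with $h\ge2c_0$. Fix a single profile and put $L=2c_0r_h\le S$. Applying (A) to all its replications gives $\Lambda_0(\infty)\le L$, by Theorem 3.4(c). By Theorem 3.4(d), $\phi$ is integrable at zero and $\tau\le L$. Hence $\int_0^Lg^0\ge0$. Using (5) with $c_L\le2$, we obtain
$$\bar\phi(2c_0e_h)\ge\frac1m\sum_{j\le m}\phi(e_j/2).\tag{12}$$
This holds for every positive nonincreasing sequence $(e_j)_{j\le n}$ with sum $n+1$.

First take $e_1=(n+3)/2$ and $e_j=1/2$ for $j\ge2$. Then (12) gives
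$$\phi\big((n+3)/4\big)\le m\,\bar\phi(c_0)-(m-1)\,\phi(1/4).$$
The right side is $O(n)$. By monotonicity, $\limsup_{x\to\infty}\phi(x)/x<\infty$.

Next fix $0<q\le1/2$. Take $e_j=2q$ for $j\ge h$, and give the first $h-1$ entries the common value that makes the sum $n+1$. This value exceeds one. As $n\to\infty$ we have $(h-1)/m\to\theta$, so (12) yields
$$\bar\phi(4c_0q)\ge\theta\,\phi(1/2)+(1-\theta)\,\phi(q).$$
If $\phi(0)$ were finite, letting $q\downarrow0$ would give $\phi(0)\ge\phi(1/2)$, which is false. Hence $\phi(0)=-\infty$. Dividing by $\phi(q)$, which is negative for small $q$, gives
$$\limsup_{q\downarrow0}\frac{\bar\phi(4c_0q)}{\phi(q)}\le1-\theta<1 .$$
This is (B) with $c=4c_0$. ∎
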